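\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.0cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=1pt,topsep=3pt}
\setlist[enumerate,2]{label=\textup{(\alph*)},itemsep=1pt,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Lr}{\mathcal{L}_\rho}
\newcommand{\cF}{\mathcal{F}}

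\begin{document}

\title{\bfseries A Short Convergence Proof for the\\ Bregman Proximal Linearized ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Pham, Dao, Eberhard, and Sultanova for their Bregman proximal linearized ADMM, with the same parameter ranges and descent constants. All errors are bounded by one scalar, the square root of the decrease of the merit function over two iterations. After a square root is added to the desingularizing function, the Kurdyka--{\L}ojasiewicz inequality at a single cluster point bounds this scalar by a telescoping difference. Finite length and all convergence rates follow from this one estimate, without any abstract convergence theorem. The proof allows an arbitrary initial multiplier and needs coercivity only on the feasible set. An example shows that two assertions of the original subsequential theorem need a bound on the proximal parameters, which the original proof uses tacitly.
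\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05.

\section{Introduction}

All spaces below are Euclidean, and $\Ima(B)$ is the image of a matrix $B$. For a sequence $(v_n)$ we put $\Delta v_n=v_n-v_{n-1}$, and $v_n=O(t_n)$ means that $\|v_n\|\le Ct_n$ for some constant $C$ and all large $n$.

The problem under study is
\begin{equation}\label{eq:prob}
\min_{\bx,y}\ F(\bx,y):=f(\bx)+H(y)+P(\bx)-G(\bx)\quad\text{s.t.}\quad \bA\bx+By=b,
\end{equation}
where $\bx=(x_1,\dots,x_m)$, $\bA\bx=\sum_{i=1}^mA_ix_i$, and $f(\bx)=\sum_{i=1}^m f_i(x_i)$. Each $f_i\colon\R^{d_i}\to(-\infty,+\infty]$ is proper and lower semicontinuous, $H$ and $P$ have Lipschitz gradients, and $G$ is real-valued, continuous, and weakly convex. The alternating direction method of multipliers (ADMM) was analyzed for $G\equiv0$ in \cite{WYZ}, and for difference-of-convex problems with $m=1$ in \cite{Sun}. Pham, Dao, Eberhard, and Sultanova \cite{PDES} introduced the Bregman proximal linearized ADMM for the general case. They proved subsequential convergence \cite[Theorem~3.1]{PDES} and, under the Kurdyka--{\L}ojasiewicz (KL) property, convergence of the whole sequence with rates \cite[Theorem~3.2]{PDES}.

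The second theorem is deduced there from the abstract result \cite[Theorem~5.1]{BDL}, which relies on the uniformization lemma \cite[Lemma~6]{BST}, and from the proof of \cite[Theorem~2]{AB}. The rates are then transferred to the multipliers and the function values, regime by regime. The recent paper \cite{Liu}, on a related method, calls on the same three results. The obstacle is that a proximal method controls a subgradient at the \emph{end} of a step, whereas the short classical argument for gradient methods (see \cite{AMA} and \cite[Theorem~5]{FGP}) needs the KL inequality at its \emph{beginning}. The usual remedy is a recursion between consecutive step lengths, with a separate argument for the rates.

We reprove both theorems without this machinery. Let $r_n$ be the gap between the merit function and its limit, and let $\sigma_n=\sqrt{r_{n-2}-r_n}$. The primal step, the dual step, and a subgradient are all $O(\sigma_n)$, so the KL inequality reads $C\varphi'(r_n)\sigma_n\ge1$. One of the two terms in $r_{n-2}=r_n+\sigma_n^2$ is at least half of the sum, and this gives
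\[
\Theta'(r_{n-2})\,\sigma_n\ge1,\quad\text{where }\Theta(t)=2C\varphi(t/2)+\sqrt{8t}.
\]
The inequality now sits at the beginning of the step, and the classical argument yields finite length and the rates for all variables together. We also shorten the subsequential part. One Taylor estimate, tested in two directions, gives both descent and boundedness, so the weighted multiplier estimate of \cite{PDES} is not needed. One subgradient estimate serves for both stationarity and the KL step.

Several ingredients are due to others. The descent computation is the standard one of \cite{HLR,LP,WYZ}, with the merit function and constants of \cite{PDES}. Bounding the augmented Lagrangian below by the objective at a feasible point comes from \cite{HLR} and \cite[Lemma~6]{WYZ}; see also \cite[Proposition~3.3]{TP}. The KL property is used at a single cluster point in \cite{AMA,ABS}. The closest relative of our KL step is in \cite[Theorems~3 and~4]{FGP}. There, once convergence is known, distances are bounded through $\max\{\varphi(t),\sqrt t\}$, and the sublinear rate is found by a two-case comparison of successive terms, as in \cite{AB}. Desingularizing functions whose derivative dominates $1/\sqrt t$ also appear in \cite{JLL}. What we add is to make the comparison first and over two iterations, so that it also proves convergence and absorbs the lag caused by the multiplier.

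Our statements contain those of \cite{PDES}, apart from one necessary correction. Two assertions of \cite[Theorem~3.1(ii)]{PDES}, on the value and the stationarity of cluster points, are false for general unbounded proximal parameters $\mu_n$ (Example~\ref{ex:mu}). We prove these two for bounded $(\mu_n)$, a hypothesis already present in \cite[Theorem~3.2]{PDES}.

Section~\ref{sec:prelim} lists the textbook facts that we use. Section~\ref{sec:main} contains the algorithm and the proofs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\partial_L$ for the limiting subdifferential \cite[Definition~8.3]{RW}, and call $x$ \emph{stationary} for $h$ if $0\in\partial_Lh(x)$. A function $h$ is \emph{$\beta$-weakly convex} if $h+\frac\beta2\|\cdot\|^2$ is convex. The \emph{Bregman distance} of a differentiable convex function $\phi$ is $D_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$. It is at least $\frac\alpha2\|u-v\|^2$ when $\phi$ is $\alpha$-strongly convex. The next lemma contains every result that our proofs take from the literature.

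\begin{lemma}[Standard facts]\label{l:facts}~
\begin{enumerate}
\item\label{f:taylor} If $\nabla h$ is $\ell$-Lipschitz, then $|h(u)-h(v)-\langle\nabla h(v),u-v\rangle|\le\frac\ell2\|u-v\|^2$ for all $u,v$.
\item\label{f:sum} If $f(\bx)=\sum_if_i(x_i)$ with each $f_i$ proper and lower semicontinuous, and $h$ is $C^1$, then $\partial_L(f+h)(\bx)=\prod_i\partial_Lf_i(x_i)+\nabla h(\bx)$. Minimizers of $f+h$ are stationary.
\item\label{f:closed} If $v_n\to v$, $h(v_n)\to h(v)\in\R$, and $\dist(0,\partial_Lh(v_n))\to0$, then $0\in\partial_Lh(v)$.
\item\label{f:weak} If $G$ is real-valued and $\beta$-weakly convex, then $\partial_LG$ is bounded on bounded sets, and $G(u)\ge G(v)+\langle g,u-v\rangle-\frac\beta2\|u-v\|^2$ for all $u,v$ and $g\in\partial_LG(v)$.
\item\label{f:C1} Strictly differentiable functions and differentiable convex functions on $\R^d$ are $C^1$.
\end{enumerate}
\end{lemma}
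\begin{proof}
See \cite[Lemma~1.2.3]{Nes} for \ref{f:taylor}, \cite[8.8(c), 10.1, 10.5]{RW} for \ref{f:sum}, and \cite[8.7]{RW} for \ref{f:closed}. For \ref{f:weak}, apply \ref{f:sum}, \cite[8.12]{RW}, and \cite[Theorem~24.7]{Roc} to $G+\frac\beta2\|\cdot\|^2$. For \ref{f:C1}, see \cite[9.19]{RW} and \cite[Corollary~25.5.1]{Roc}.
\end{proof}

\section{The algorithm and its convergence analysis}\label{sec:main}

The standing assumptions and the algorithm are those of \cite{PDES}.

\begin{assumption}[Standing assumptions]\label{a:standing}
The gradients $\nabla H$ and $\nabla P$ have Lipschitz constants $\ell_H$ and $\ell_P$, the function $G$ is $\beta$-weakly convex, $\Ima(\bA)\cup\{b\}\subseteq\Ima(B)$, and the least eigenvalue $\lambda$ of $B^\top B$ is positive.
\end{assumption}

The augmented Lagrangian of \eqref{eq:prob} is
\[
\Lr(\bx,y,z)=F(\bx,y)+\langle z,\bA\bx+By-b\rangle+\frac\rho2\|\bA\bx+By-b\|^2.
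\]

\begin{algorithm}[Bregman proximal linearized ADMM \cite{PDES}]\label{algo}~

\noindent\textbf{Step 1.} Take any $(\bx_0,y_0,z_0)$, differentiable $\alpha$-strongly convex functions $\phi_1,\dots,\phi_m$ with $\alpha>0$, a convex function $\psi$ with $\ell_\psi$-Lipschitz gradient, and numbers
\[
\mu>\frac{\ell_P+\beta}{\alpha},\qquad\nu\ge0,\qquad\rho>\frac{\ell_H+\sqrt{\ell_H^2+8(\ell_H+2\nu\ell_\psi)^2}}{2\lambda}.
\]
\textbf{Step 2.} For $n=0,1,\dots$, pick $\mu_n\ge\mu$, $\nu_n\in[0,\nu]$, and $g_n\in\partial_LG(\bx_n)$. With
\begin{align*}
Q_n(\bx)&=\langle\nabla P(\bx_n)-g_n,\bx\rangle+\langle z_n,\bA\bx\rangle+\tfrac\rho2\|\bA\bx+By_n-b\|^2,\\
\bu_{i,n+1}(x_i)&=(x_{1,n+1},\dots,x_{i-1,n+1},x_i,x_{i+1,n},\dots,x_{m,n}),
\end{align*}
compute in turn
\begin{align*}
x_{i,n+1}&\in\argmin_{x_i}\big(f_i(x_i)+Q_n(\bu_{i,n+1}(x_i))+\mu_nD_{\phi_i}(x_i,x_{i,n})\big),\quad i=1,\dots,m,\\
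y_{n+1}&\in\argmin_y\big(H(y)+\langle z_n,By\rangle+\tfrac\rho2\|\bA\bx_{n+1}+By-b\|^2+\nu_nD_\psi(y,y_n)\big),\\
z_{n+1}&=z_n+\rho(\bA\bx_{n+1}+By_{n+1}-b).
\end{align*}
\end{algorithm}

From now on, $(\bx_n,y_n,z_n)$ is a sequence generated by Algorithm~\ref{algo}. Note that $\bx_n\in\dom f$ for $n\ge1$. We set
\[
s=\nu\ell_\psi,\qquad c=\frac{(\ell_H+2s)s}{\lambda\rho},\qquad R_n=\bA\bx_n+By_n-b,\qquad L_n=\Lr(\bx_n,y_n,z_n)+c\|\Delta y_n\|^2.
\]
We call $F$ \emph{coercive on the feasible set} if $F(\bx,y)\to+\infty$ as $\|\bx\|\to+\infty$ with $\bA\bx+By=b$. This holds under the hypothesis of \cite{PDES} that $f+P-G$ is coercive and $H$ is bounded below.

\begin{theorem}[Subsequential convergence]\label{t:sub}
Let Assumption~\ref{a:standing} hold.
\begin{enumerate}
\item\label{t:dec} The numbers $\delta_\bx=\frac{\mu\alpha-\ell_P-\beta}2$ and $\delta_y=\frac{\lambda\rho}2-\frac{(\ell_H+2s)^2}{\lambda\rho}-\frac{\ell_H}2$ are positive and, for all $n\ge2$,
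\[
L_n+\delta_\bx\|\Delta\bx_n\|^2+\delta_y\|\Delta y_n\|^2\le L_{n-1}.
\]
\item\label{t:bdd} Let $F$ be coercive on the feasible set. Then $(\bx_n,y_n,z_n)$ is bounded, the vectors $\Delta\bx_n$, $\Delta y_n$, $\Delta z_n$, $R_n$ tend to $0$, and $L_n$, $\Lr(\bx_n,y_n,z_n)$, $F(\bx_n,y_n)$ have a common finite limit $\overline L$. Every cluster point $(\overline\bx,\overline y,\overline z)$ satisfies $\bA\overline\bx+B\overline y=b$ and $\Lr(\overline\bx,\overline y,\overline z)=F(\overline\bx,\overline y)$.
\item\label{t:stat} If in addition $(\mu_n)$ is bounded, then $F(\overline\bx,\overline y)=\overline L$. If moreover $G$ is strictly differentiable and each $\nabla\phi_i$ is Lipschitz, then $(\overline\bx,\overline y,\overline z)$ is stationary for $\Lr$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $n\ge1$, put $e_n=\nu_{n-1}(\nabla\psi(y_n)-\nabla\psi(y_{n-1}))$. Then $\|e_n\|\le s\|\Delta y_n\|$ and, as $\psi$ is convex, $\langle e_n,\Delta y_n\rangle\ge0$. The $z$-update and the optimality of $y_n$ give
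\begin{equation}\label{eq:opt}
\Delta z_n=\rho R_n\in\Ima(B)\quad\text{and}\quad B^\top z_n=-\nabla H(y_n)-e_n.
\end{equation}
By Lemma~\ref{l:facts}\ref{f:taylor}, the function $T_n(h):=H(y_n)-H(y_n-h)+\langle z_n,Bh\rangle$ therefore satisfies
\begin{equation}\label{eq:T}
|T_n(h)+\langle e_n,h\rangle|\le\tfrac{\ell_H}2\|h\|^2\quad\text{for all }h.
\end{equation}
We have $\|Bh\|\ge\sqrt\lambda\|h\|$. For $v=Bh$, this gives $\|v\|^2=\langle B^\top v,h\rangle\le\|B^\top v\|\|v\|/\sqrt\lambda$, so $\sqrt\lambda\|v\|\le\|B^\top v\|$ on $\Ima(B)$. Hence \eqref{eq:opt} yields, for $n\ge2$,
\begin{equation}\label{eq:dz}
\sqrt\lambda\,\|\Delta z_n\|\le(\ell_H+s)\|\Delta y_n\|+s\|\Delta y_{n-1}\|.
\end{equation}

\ref{t:dec}: The conditions on $\mu$ and $\rho$ say exactly that $\delta_\bx,\delta_y>0$. Let $n\ge2$. The update of the $i$th block lowers $f+Q_{n-1}$ by at least $\frac{\mu\alpha}2\|\Delta x_{i,n}\|^2$. By Lemma~\ref{l:facts}\ref{f:taylor} and \ref{f:weak}, the value $(P-G)(\bx_n)$ exceeds its linearization from $\bx_{n-1}$ by at most $\frac{\ell_P+\beta}2\|\Delta\bx_n\|^2$. Thus
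\[
\Lr(\bx_n,y_{n-1},z_{n-1})-\Lr(\bx_{n-1},y_{n-1},z_{n-1})\le-\delta_\bx\|\Delta\bx_n\|^2.
\]
Substituting $z_{n-1}=z_n-\rho R_n$ and $\bA\bx_n+By_{n-1}-b=R_n-B\Delta y_n$, and then using \eqref{eq:T}, we get
\[
\Lr(\bx_n,y_n,z_n)-\Lr(\bx_n,y_{n-1},z_{n-1})=T_n(\Delta y_n)-\tfrac\rho2\|B\Delta y_n\|^2+\rho\|R_n\|^2\le\tfrac{\ell_H-\lambda\rho}2\|\Delta y_n\|^2+\tfrac1\rho\|\Delta z_n\|^2.
\]
By \eqref{eq:dz} and the Cauchy--Schwarz inequality,
\[
\tfrac1\rho\|\Delta z_n\|^2\le\tfrac{\ell_H+2s}{\lambda\rho}\big((\ell_H+s)\|\Delta y_n\|^2+s\|\Delta y_{n-1}\|^2\big)=\Big(\tfrac{(\ell_H+2s)^2}{\lambda\rho}-c\Big)\|\Delta y_n\|^2+c\|\Delta y_{n-1}\|^2.
\]
The sum of these three inequalities is the claim.

\ref{t:bdd}: Write $R_n=Bh_n$, so that $(\bx_n,y_n-h_n)$ is feasible. We use \eqref{eq:T} again. Since $\lambda\rho\ge2\ell_H$ and $c\ge s^2/(\lambda\rho)$,
\[
L_n-F(\bx_n,y_n-h_n)=T_n(h_n)+\tfrac\rho2\|Bh_n\|^2+c\|\Delta y_n\|^2\ge\tfrac{\lambda\rho}4\|h_n\|^2-s\|h_n\|\|\Delta y_n\|+\tfrac{s^2}{\lambda\rho}\|\Delta y_n\|^2\ge0.
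\]
So $F(\bx_n,y_n-h_n)\le L_n\le L_1$. By coercivity and the injectivity of $B$, the points $(\bx_n,y_n-h_n)$ form a bounded set, on which the lower semicontinuous function $F$ is bounded below. Hence $L_n$ decreases to a finite limit $\overline L$. By \ref{t:dec}, \eqref{eq:opt}, and \eqref{eq:dz},
\begin{equation}\label{eq:sigma}
\Delta\bx_n,\ \Delta y_n,\ \Delta y_{n-1},\ \Delta z_n,\ R_n,\ e_n\ \text{ are all }O(\sigma_n),\quad\text{where }\sigma_n:=\sqrt{L_{n-2}-L_n}\to0.
\end{equation}
In particular $h_n\to0$, so $(y_n)$ is bounded. By \eqref{eq:opt}, $(B^\top z_n)$ is bounded and $z_n-z_0\in\Ima(B)$, so $(z_n)$ is bounded. The other claims follow from $R_n\to0$ and $\Delta y_n\to0$.

\ref{t:stat}: Comparing $x_{i,n}$ with $\overline x_i$ in the $i$th subproblem gives
\[
f_i(x_{i,n})\le f_i(\overline x_i)+Q_{n-1}(\bu_{i,n}(\overline x_i))-Q_{n-1}(\bu_{i,n}(x_{i,n}))+\mu_{n-1}D_{\phi_i}(\overline x_i,x_{i,n-1}).
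\]
Let $n$ run through a subsequence with $(\bx_n,y_n,z_n)\to(\overline\bx,\overline y,\overline z)$; then also $\bx_{n-1}\to\overline\bx$. By Lemma~\ref{l:facts}\ref{f:weak} and \ref{f:C1}, the quadratics $Q_n$ have bounded coefficients and $\phi_i$ is $C^1$, so the right-hand side tends to $f_i(\overline x_i)$. With lower semicontinuity, this gives $f_i(x_{i,n})\to f_i(\overline x_i)$ along the subsequence. Hence $\overline L=F(\overline\bx,\overline y)$.

Under the further hypotheses, $G$ is $C^1$ and $g_n=\nabla G(\bx_n)$. By Lemma~\ref{l:facts}\ref{f:sum}, for every $n\ge1$,
\[
\xi_{i,n}:=-\nabla_iQ_{n-1}(\bu_{i,n}(x_{i,n}))-\mu_{n-1}\big(\nabla\phi_i(x_{i,n})-\nabla\phi_i(x_{i,n-1})\big)\in\partial_Lf_i(x_{i,n}),
\]
where $\nabla_i$ is the gradient in the $i$th block. So, with $\xi_n=(\xi_{i,n})_i$, the set $\partial_L\Lr(\bx_n,y_n,z_n)$ contains
\[
\big(\xi_n+\nabla P(\bx_n)-\nabla G(\bx_n)+\bA^\top(z_n+\rho R_n),\ \ \rho B^\top R_n-e_n,\ \ R_n\big).
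\]
Since $\|\bu_{i,n}(x_{i,n})-\bx_n\|\le\|\Delta\bx_n\|$, \eqref{eq:sigma} shows that $\xi_n=-\nabla P(\bx_n)+\nabla G(\bx_{n-1})-\bA^\top z_n+O(\sigma_n)$, and that
\begin{equation}\label{eq:subgrad}
\dist(0,\partial_L\Lr(\bx_n,y_n,z_n))\le\|\nabla G(\bx_n)-\nabla G(\bx_{n-1})\|+O(\sigma_n).
\end{equation}
This tends to $0$ along the subsequence, and Lemma~\ref{l:facts}\ref{f:closed} gives stationarity.
\end{proof}

In \cite[Theorem~3.1(ii)]{PDES}, the conclusions of \ref{t:stat} are stated with no upper bound on $\mu_n$, although the proof there estimates $\mu_nD_{\phi_i}$ by a fixed multiple of the squared distance. Both conclusions can fail without a bound.

\begin{example}[Unbounded proximal parameters]\label{ex:mu}
Take $m=1$, scalar variables, $\bA=b=0$, $B=1$, $H=P=G=\psi=0$, $\phi_1(x)=x^2/2$, $\mu=\rho=1$, and $\nu=y_0=z_0=0$. Then $y_n=z_n=0$, and $x_{n+1}$ minimizes $f(x)+\frac{\mu_n}2(x-x_n)^2$. For $f(x)=|x+1|$, $x_0=\frac14$, and $\mu_n=(n+4)(n+5)$, we get $x_{n+1}=x_n-1/\mu_n$. So $x_n=\frac1{n+4}\to0$, and the limit is not stationary. Now lower the single value $f(0)$ to $\frac34$, which keeps $f$ lower semicontinuous and coercive. The iterates do not change, because $\frac34+\frac{\mu_n}2x_n^2>\frac54\ge f(x_n)$. But $F(x_n,y_n)\to1\ne F(0,0)$.
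\end{example}

We turn to the whole sequence. A proper lower semicontinuous function $\cF$ has the \emph{KL property} at $w^*\in\dom\partial_L\cF$ if
\[
\varphi'(\cF(w)-\cF(w^*))\dist(0,\partial_L\cF(w))\ge1\quad\text{whenever }w\in V\text{ and }0<\cF(w)-\cF(w^*)<\eta,
\]
for some neighborhood $V$ of $w^*$, some $\eta>0$, and some continuous concave $\varphi\colon[0,\eta)\to[0,+\infty)$ that vanishes at $0$ and is $C^1$ with $\varphi'>0$ on $(0,\eta)$. The property has \emph{exponent} $\kappa\in[0,1)$ if $\varphi(t)$ can be taken to be a multiple of $t^{1-\kappa}$. A \emph{KL function} (with exponent $\kappa$) has this property at every point of $\dom\partial_L\cF$.

\begin{lemma}[Two-step telescoping]\label{l:KL}
Let $\cF$ have the KL property at a cluster point $w^*$ of $(w_n)$, and let $r_n:=\cF(w_n)-\cF(w^*)$ be nonincreasing with limit $0$. Put $\sigma_n=\sqrt{r_{n-2}-r_n}$ and suppose that, for some $C>0$ and all large $n$,
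\[
\|\Delta w_n\|\le C\sigma_n\quad\text{and}\quad\dist(0,\partial_L\cF(w_n))\le C\sigma_n.
\]
Then $\sum_n\|\Delta w_n\|<+\infty$ and $w_n\to w^*$. If the KL property has exponent $\kappa$, then the following hold:
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\kappa=0$, then $w_n=w^*$ for all large $n$.
\item If $\kappa\in(0,\frac12]$, then $r_n=O(\zeta^n)$ and $w_n-w^*=O(\zeta^{n/2})$ for some $\zeta\in(0,1)$.
\item If $\kappa\in(\frac12,1)$, then $r_n=O(n^{-\frac1{2\kappa-1}})$ and $w_n-w^*=O(n^{-\frac{1-\kappa}{2\kappa-1}})$.
\end{enumerate}
\end{lemma}

\begin{proof}
If some $r_n$ is $0$, then $(w_n)$ is eventually constant and all claims hold. So let all $r_n$ be positive, and consider only $n$ so large that the two bounds hold and $r_{n-2}<\eta$. The function $\Theta(t)=2C\varphi(t/2)+\sqrt{8t}$ is increasing and concave, with $\Theta'(t)=C\varphi'(t/2)+\sqrt{2/t}$. We claim that
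\begin{equation}\label{eq:key}
\Theta'(r_{n-2})\,\sigma_n\ge1\quad\text{whenever }w_n\in V.
\end{equation}
Indeed, if $r_n\ge r_{n-2}/2$, then $C\varphi'(r_{n-2}/2)\sigma_n\ge C\varphi'(r_n)\sigma_n\ge1$ by the KL inequality. Otherwise $\sigma_n^2>r_{n-2}/2$, that is, $\sqrt{2/r_{n-2}}\,\sigma_n>1$. By \eqref{eq:key} and concavity,
\begin{equation}\label{eq:tele}
\sigma_n\le\Theta'(r_{n-2})(r_{n-2}-r_n)\le\Theta(r_{n-2})-\Theta(r_n)\quad\text{whenever }w_n\in V.
\end{equation}
The differences on the right are nonnegative for all $n$ and telescope, so the steps that end in $V$ have finite total length. Let $V$ contain the ball of radius $2\varepsilon$ about $w^*$. The sequence visits the concentric ball of radius $\varepsilon$ infinitely often, and each passage from outside $V$ to that ball contains steps that end in $V$ and have total length at least $\varepsilon$. There can be only finitely many such passages, so $w_n\in V$ for all large $n$. Hence $(w_n)$ has finite length and converges to its cluster point $w^*$. Summing \eqref{eq:tele} gives, for large $n$,
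\begin{equation}\label{eq:tail}
\|w_n-w^*\|\le C\sum_{k>n}\sigma_k\le2C\,\Theta(r_{n-1}).
\end{equation}

If $\kappa=0$, the KL inequality keeps $\sigma_n$ away from $0$, which is impossible; so in that case some $r_n$ vanishes. Otherwise let $\theta=\max\{\kappa,\frac12\}$. Near $0$ we have $\Theta(t)=O(t^{1-\theta})$ and $\Theta'(t)=O(t^{-\theta})$. Thus \eqref{eq:tail} and \eqref{eq:key} become
\[
w_n-w^*=O(r_{n-1}^{1-\theta})\quad\text{and}\quad r_{n-2}-r_n\ge a\,r_{n-2}^{2\theta}
\]
for some $a\in(0,1)$ and all large $n$. If $\theta=\frac12$, this gives (b) with $\zeta=\sqrt{1-a}$. If $\theta=\kappa>\frac12$, the convexity of $t^{1-2\kappa}$ gives
\[
r_n^{1-2\kappa}-r_{n-2}^{1-2\kappa}\ge(2\kappa-1)\,r_{n-2}^{-2\kappa}(r_{n-2}-r_n)\ge(2\kappa-1)a.
\]
So $r_n^{1-2\kappa}$ grows at least linearly, and (c) follows.
\end{proof}

\begin{theorem}[Full sequential convergence]\label{t:full}
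Let Assumption~\ref{a:standing} hold, let $F$ be coercive on the feasible set, let $G,\phi_1,\dots,\phi_m$ have Lipschitz gradients, and let $(\mu_n)$ be bounded. Put $\cF(\bx,y,z,t)=\Lr(\bx,y,z)+c\|y-t\|^2$.
\begin{enumerate}
\item\label{t:len} If $\cF$ is a KL function, then $\sum_{n\ge1}\|(\Delta\bx_n,\Delta y_n,\Delta z_n)\|<+\infty$, and $(\bx_n,y_n,z_n)$ converges to a stationary point $(\bx^*,y^*,z^*)$ of $\Lr$.
\item\label{t:rate} Let $\cF$ be a KL function with exponent $\kappa$. If $\kappa=0$, the limit is reached in finitely many steps. Otherwise there is $\gamma>0$ such that, for all $n\ge1$,
\begin{align*}
\|(\bx_n,y_n,z_n)-(\bx^*,y^*,z^*)\|&\le\gamma p_n,&\|\bA\bx_n+By_n-b\|&\le\gamma\sqrt{q_n},\\
|\Lr(\bx_n,y_n,z_n)-\Lr(\bx^*,y^*,z^*)|&\le\gamma q_n,&|F(\bx_n,y_n)-F(\bx^*,y^*)|&\le\gamma\sqrt{q_n}.
\end{align*}
Here $(p_n,q_n)=(\zeta^{n/2},\zeta^n)$ for some $\zeta\in(0,1)$ if $\kappa\in(0,\frac12]$, and $(p_n,q_n)=(n^{-\frac{1-\kappa}{2\kappa-1}},n^{-\frac1{2\kappa-1}})$ if $\kappa\in(\frac12,1)$.
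\end{enumerate}
\end{theorem}

\begin{proof}
Let $w_n=(\bx_n,y_n,z_n,y_{n-1})$, so that $\cF(w_n)=L_n$. By Theorem~\ref{t:sub}, $(w_n)$ has a cluster point $w^*=(\bx^*,y^*,z^*,y^*)$ with $\cF(w^*)=\overline L$ and with $(\bx^*,y^*,z^*)$ stationary for $\Lr$. The gradient of $c\|y-t\|^2$ vanishes at $w^*$ and is $O(\sigma_n)$ at $w_n$. Hence $0\in\partial_L\cF(w^*)$ and, by \eqref{eq:sigma} and \eqref{eq:subgrad}, both $\Delta w_n$ and $\dist(0,\partial_L\cF(w_n))$ are $O(\sigma_n)$.

Lemma~\ref{l:KL}, with $r_n=L_n-\overline L$, now gives \ref{t:len} and the case $\kappa=0$. For $\kappa>0$ it gives $w_n-w^*=O(p_n)$ and $r_{n-2}=O(q_n)$. Since $r_n+\sigma_n^2=r_{n-2}$ and $(z_n)$ is bounded, \eqref{eq:sigma} yields
\[
R_n=O(\sqrt{q_n}),\qquad\Lr(\bx_n,y_n,z_n)-\overline L=r_n-c\|\Delta y_n\|^2=O(q_n),\qquad F(\bx_n,y_n)-\Lr(\bx_n,y_n,z_n)=O(\|R_n\|).
\]
As $\overline L=\Lr(\bx^*,y^*,z^*)=F(\bx^*,y^*)$, this proves \ref{t:rate} for large $n$. Enlarging $\gamma$ covers the remaining indices.
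\end{proof}

\begin{remark}[Comparison of the statements]
Neither theorem needs the hypothesis $z_0\in\Ima(B)$ of \cite{PDES}. For $\kappa\le\frac12$, our rates are those of \cite[Theorem~3.2]{PDES}; they extend to $n=0$ whenever their left-hand sides are finite there. For $\kappa>\frac12$, the bounds in \cite{PDES} have $p_n^2$ in place of $q_n$. Since $q_n=p_n^2/n$, they follow from ours.
\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence theory of the Bregman proximal linearized ADMM rests on three estimates. The Taylor bound \eqref{eq:T} gives descent and boundedness, the subgradient bound \eqref{eq:subgrad} gives stationarity, and the shifted KL inequality \eqref{eq:key} gives finite length and the rates. The last of these does not use the structure of ADMM. It applies to any descent method whose steps and subgradients are controlled by the square root of the two-step decrease of a KL merit function.

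\end{document}
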